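# Interpolated Reward Optimization and the Price of Stable Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) trains a policy without seeing the reward by which that policy is judged. Existing stability guarantees concern a proxy, such as the likelihood of expert behavior, and the true return can collapse while the proxy improves. We give a guarantee for the *true return* and determine its cost. Our algorithm, *Interpolated Reward Optimization* (IRO), learns from finitely many demonstrations and rollouts. For every reward in a given class under which the expert is at least as good as the initial policy, its learning curve never falls more than $\epsilon$ below any earlier value and ends within $\epsilon$ of the expert. The likelihood also increases at every update. IRO uses $\tilde O(D/\epsilon)$ reward updates, where $D$ is the KL divergence of the expert from the initial policy, with no assumption on coverage, conditioning or expert optimality. We then prove a matching lower bound. For learners that act through a learned reward and draw polynomially many samples, the optimal number of updates for final error $\epsilon$ and largest permitted drop $\alpha$ is $\tilde\Theta(D/\min\{\alpha,\epsilon\})$. On the hard instances, two updates suffice once stability is waived.

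## 1 Introduction

In reinforcement learning (RL), a stable algorithm is one whose return does not fall during training. The theory behind Trust Region Policy Optimization (TRPO) provides this guarantee [1, 2]. Inverse reinforcement learning (IRL) is evaluated in the same way, by plotting the true return against training time. The difficulty is that an IRL algorithm cannot observe that curve.

Chen et al. [3] recently asked for the inverse counterpart of TRPO, and for an algorithm that balances stability, imitation performance and efficiency. Their Trust Region Reward Optimization (TRRO) ensures that the likelihood of expert behavior does not decrease. Other methods monotonically improve a dual objective [4] or the worst-case return gap [5]. None of these guarantees says that a later policy is as good as an earlier one under the true reward. This leaves a **gap**: *can IRL improve an unknown return monotonically, and what does doing so cost?*

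Our **key insight** is that stability is a property of the path that the learner takes. If its occupancy measure moves along the segment from the initial policy to the expert, then the returns of all rewards interpolate at once. We show that local reward updates can follow this segment, and that no stable learner is substantially faster in the worst case.

Our contributions are as follows.

- We show that **monotone likelihood does not imply stability**. Likelihood ascent with arbitrarily small steps can lose almost a third of the maximum return, even when the expert is optimal. (Sec. 3)
- We prove a **trust region inequality** for reward updates. It holds under stochastic dynamics with no horizon factor, and it tolerates estimation error. (Sec. 4)
- We develop **Interpolated Reward Optimization** (IRO). It reaches the expert in $\tilde O(D/\epsilon)$ updates, and its true return never drops by more than $\epsilon$. The guarantee also covers the intermediate policies of the policy optimizer. To our knowledge, this is the first such guarantee in IRL. (Sec. 5)
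- We prove that this number of updates is **optimal** up to logarithmic factors. Avoiding a single collapse of constant size is essentially as expensive as keeping the whole curve within $\epsilon$ of monotone. (Sec. 6)

Thus the conclusion of TRPO's theory survives when the reward is hidden, up to a slack that does not accumulate. The lower bound shows that some slack is unavoidable.

## 2 Preliminaries

Consider a Markov decision process with finite state and action spaces $\mathcal S,\mathcal A$ and initial distribution $\eta$. Each $P(\cdot|s,a)$ is a sub-probability vector whose missing mass ends the episode. Functions of the state are zero after the end. The expected episode length is at most $H$ from every state-action pair, under every policy. This covers finite horizons, and it covers discounting with $H=1/(1-\gamma)$.

The occupancy measure $\rho^\pi(s,a)$ is the expected number of visits to $(s,a)$. The return is $J(\pi,r)=\langle r,\rho^\pi\rangle$, with *no* entropy term. We write $V^\pi_r,Q^\pi_r,A^\pi_r$ for the ordinary value, action-value and advantage functions.

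Call a reward *normalized* if $r\ge0$ and $Q_r^\pi\le1$ for all $\pi$. The unknown true reward belongs to a known compact class $\mathcal R$ of normalized rewards. Define
$$\mathcal B=\operatorname{conv}(\mathcal R\cup-\mathcal R),\qquad |w|_{\mathcal B}=\min\{c\ge0:w\in c\mathcal B\},\qquad \|y\|=\max_{r\in\mathcal R}|\langle r,y\rangle|.$$

### 2.1 Maximum Entropy RL

Let $\mathrm{KL}(\pi\|\pi')$ be the divergence between the laws of an episode, and let $\mathrm{KL}_s$ be the same for episodes started at $s$. Fix a stationary initial policy $\pi_0$ of full support. A learned reward $w$ induces the soft-optimal policy
$$\pi_w=\pi_0\exp(w+PU_w-U_w),\qquad U_w(s)=\log\sum_a\pi_0(a|s)\,e^{w(s,a)+PU_w(s,a)}.$$
It maximizes $J(\pi,w)-\mathrm{KL}(\pi\|\pi_0)$, and the maximum is $f(w)=\mathbb E_\eta U_w$. This is maximum entropy RL [6] when $\pi_0$ is soft-optimal for an initial reward and $w$ is the amount added to that reward. We abbreviate $\rho_w=\rho^{\pi_w}$.

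One step of *soft policy iteration* for $w$ replaces $\pi$ by $\pi'\propto\pi_0\exp(w+PU^\pi_w)$, where $U^\pi_w(s)=V^\pi_w(s)-\mathrm{KL}_s(\pi\|\pi_0)$.

### 2.2 Maximum Likelihood IRL

For any vector $y$, put $\ell_y(w)=\langle w,y\rangle-f(w)$. Summing $\log(\pi_w/\pi_0)$ along an episode of any policy $\pi$ and taking expectations gives the standard identity [3, 7]
$$\ell_{\rho^\pi}(w)=\mathrm{KL}(\pi\|\pi_0)-\mathrm{KL}(\pi\|\pi_w).\tag{1}$$

The expert $\pi_E$ is an arbitrary policy with occupancy measure $\rho_E$. Its log-likelihood is $\ell=\ell_{\rho_E}$, up to a constant. Throughout, $D\ge1$ is an upper bound on $\mathrm{KL}(\pi_E\|\pi_0)$. For uniform $\pi_0$, this divergence is at most $H\log|\mathcal A|$.

The reward learner sees demonstrations and *probes*. A probe is a rollout of a computed policy from $\eta$, from a chosen state, or from a chosen state-action pair.

### 2.3 Stability

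A sequence of policies starting at $\pi_0$ is **$\alpha$-stable** for $r$ if $J(\pi',r)\ge J(\pi,r)-\alpha$ whenever $\pi'$ comes after $\pi$. The two policies need not be consecutive. The sequence is **$\epsilon$-accurate** for $r$ if its last policy has return at least $J(\pi_E,r)-\epsilon$.

## 3 A Geometric View of Stable IRL

We first explain why the existing guarantee is not enough. In TRRO, a reward change of sup-norm $c$ raises the surrogate by at most $2c/(1-\gamma)$. The penalty in [3, Theorem 3] is at least $2c/(1-\gamma)^2$, so the exact update leaves the reward function unchanged. Reducing the penalty restores progress, but likelihood ascent can itself be unstable.

**Proposition 1.** *For every integer $M\ge2$ there is a one-step problem with $\mathcal R=\{r_1,r_2\}$ and an expert optimal for both rewards, with the following property. Gradient ascent on $\ell(\theta_1r_1+\theta_2r_2)$ from $\theta=0$, with any constant step size in $(0,1]$, strictly increases $\ell$ at every step. Yet the return under $r_2$ falls from at least $1-1/M$ to at most $2/3+1/M$.*

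*Proof.* In Appendix A.1. ∎

The remedy is to prescribe the path. Suppose that the $k$-th policy satisfies
$$\big\|\rho^{\pi^{(k)}}-(1-t_k)\rho_0-t_k\rho_E\big\|\le\epsilon/2,\qquad 0\le t_0\le t_1\le\dots\le t_{\rm last}=1.\tag{Path}$$
By linearity of the return, the sequence is then $\epsilon$-stable for every $r\in\mathcal R$ with $J(\pi_E,r)\ge J(\pi_0,r)$. It is also $\epsilon$-accurate for every $r\in\mathcal R$. The learner must achieve (Path) without knowing a policy that imitates the expert, and its estimation errors must not add up over the run.

## 4 A Trust Region Inequality for Reward Updates

In this section we analyze one update toward a compact convex target set $\mathcal T\subset\mathbb R^{\mathcal S\times\mathcal A}$. Given a tolerance $\kappa\ge0$, measure the distance to the target by
$$g(y)=\Big(\min_{y'\in\mathcal T}\|y'-y\|-\kappa\Big)_+.$$

The curvature of $f$ is the *Fisher form* $F_w=F^{\pi_w}$, where
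$$F^\pi(x,x')=\langle A^\pi_xA^\pi_{x'},\rho^\pi\rangle.$$
Let $\hat\rho$ and a positive semidefinite form $\hat F$ estimate $\rho_w$ and $F_w$. For a radius $\tau$, the reward increment is
$$\delta\in\arg\max_{|\delta|_{\mathcal B}\le\tau}\ \Big\{\min_{y\in\mathcal T}\langle\delta,y-\hat\rho\rangle-\kappa|\delta|_{\mathcal B}-\tfrac12\hat F(\delta,\delta)\Big\}.\tag{Step}$$
This is a concave program. Like TRRO, it has a first-order penalty, but the coefficient will only need to cover the statistical error in the target.

Call the estimates **$\xi$-accurate** if
$$\|\hat\rho-\rho_w\|\le\xi\qquad\text{and}\qquad\tau\,|\hat F(x,x')-F_w(x,x')|\le\xi\quad\text{for all }x,x'\in\mathcal B.$$

**Theorem 2.** *Let $0<\xi\le1$, $\Lambda=8\log(400/\xi)$ and $0<\tau\le\Lambda^{-2}$. If the estimates are $\xi$-accurate, then for every vector $y$,*
$$\ell_y(w+\delta)-\ell_y(w)\ \ge\ \tau\big(g(\rho_{w+\delta})-g(y)-5\xi\big).\tag{2}$$
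*If $g(y)=0$, then also*
$$\ell_y(w+\delta)-\ell_y(w)\ \ge\ \min\big\{\tau g(\rho_w)/2,\ g(\rho_w)^2/12\big\}-5\tau\xi.\tag{3}$$

*Proof.* In Appendix A.2. ∎

The freedom to choose $y$ gives (2) two uses. With $y$ in the target, it shows progress. With $y$ equal to an *earlier iterate*, it shows that the learner cannot drift away from the target.

## 5 Interpolated Reward Optimization Algorithm

We now apply (Step) to a target that moves from the initial policy to the expert.

**Moving targets.** Let $I=\lceil22/\epsilon\rceil$ and $\kappa=1/I$. From demonstrations and rollouts of $\pi_0$, form estimates $\hat\rho_E,\hat\rho_0$ with error at most $\kappa$ in $\|\cdot\|$. Put
$$\hat y_i=(1-i/I)\hat\rho_0+(i/I)\hat\rho_E,\qquad 0\le i\le I.$$

**Two versions.** The second-order version estimates $F_w$ using probes from visited states, as in the vine sampling of TRPO. The first-order version needs only ordinary episodes.

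| | Second-order IRO | First-order IRO |
|---|---|---|
| Target $\mathcal T_i$ | the segment $[\hat y_i,\hat y_I]$ | the point $\hat y_i$ |
| Accuracy $\xi$ | $\kappa^2/(7+7\log K)$ | $\kappa/(7+7\log K)$ |
| Radius $\tau$ | $\Lambda^{-2}$ | $\min\{\xi,\Lambda^{-2}\}$ |
| $\hat F$ | estimated | $0$ |

Here $K$ is the least positive integer with $K\ge I(2+D/\tau)$. It exists because $1/\tau$ grows at most logarithmically with $K$. Let $g_i$ be the function $g$ for the target $\mathcal T_i$.

**Policy optimization.** After each reward update, IRO takes $\lceil\log_2\log_2(1/\nu)\rceil$ steps of soft policy iteration, where $\nu=(\xi/(36H))^2$. It may instead call an exact optimizer, as in [3].

**Final algorithm.**

> **Algorithm 1: Interpolated Reward Optimization (IRO)**
>
> Set $w=0$, $\pi=\pi_0$, $i=1$. Repeat the following round.
>
> 1. Estimate $\hat\rho$ and $\hat F$ from rollouts of $\pi$.
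> 2. While (R1) or (R2) holds, return $(w,\pi)$ if $i=I$, and otherwise increase $i$ by one.
>    - (R1) $g_i(\hat\rho)\le2\kappa$.
>    - (R2, second-order version only) $i<I$ and $g_{i+1}(\hat\rho)=g_i(\hat\rho)$.
> 3. Compute $\delta$ by (Step) with target $\mathcal T_i$, and set $w\leftarrow w+\delta$.
> 4. Update $\pi$ for the new reward $w$.

**Theorem 3.** *Let $\mathcal R$ be finite and $\epsilon,\beta\in(0,1/2]$. Given $O(\epsilon^{-2}\log(|\mathcal R|/\beta))$ demonstrations, the following hold with probability at least $1-\beta$.*

1. *In both versions, the sequence of **all** policies computed by IRO satisfies (Path). It is therefore $\epsilon$-stable and $\epsilon$-accurate, simultaneously for all $r\in\mathcal R$ with $J(\pi_E,r)\ge J(\pi_0,r)$.*
2. *Second-order IRO makes $O\big(\frac D\epsilon\log^2\frac D\epsilon\big)$ reward updates, and each strictly increases $\ell$. It uses $\operatorname{poly}(H,D,1/\epsilon,\log(|\mathcal R|/\beta))$ probes.*
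3. *First-order IRO makes $\tilde O(D/\epsilon^2)$ reward updates, each using $\tilde O(\epsilon^{-2}\log(|\mathcal R|/\beta))$ ordinary episodes.*

*Proof.* In Appendix A.3. ∎

Here $\tilde O$ hides powers of $\log(D/\epsilon)$. Finiteness of $\mathcal R$ is used only for estimation. For any compact class, (Path), the likelihood guarantee and the update counts hold whenever the estimates are accurate.

## 6 The Price of Stability

In this section we show that no stable learner needs substantially fewer updates in the worst case.

A **reward learner** adaptively chooses rewards $w_1,\dots,w_K$, possibly at random, and produces the policies $\pi_0,\pi_{w_1},\dots,\pi_{w_K}$. Each $w_k(s,a)$ may be any function of the list $(r(s,a))_{r\in\mathcal R}$. This allows the whole linear span of $\mathcal R$ and all nonlinear combinations, with no limit on step size or computation. Policy optimization is exact and free. The learner sees at most $m$ demonstrations and at most $m$ probes of policies it has already produced.

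**Theorem 4.** *Let $0<\alpha\le1/10$, $0<\epsilon\le1/1000$, $D\ge3$ and $m\ge1$, and put $\mu=\min\{\alpha,\epsilon\}$. There is a family of problems with two actions, horizon $O(D/\mu)$, uniform $\pi_0$, $\mathrm{KL}(\pi_E\|\pi_0)\le D$, and a common class of $200m$ rewards, with the following property.*

*Suppose that on every problem of the family, and for every $r\in\mathcal R$ for which the expert is optimal, a reward learner is $\alpha$-stable and $\epsilon$-accurate with probability at least $5/6$. Then, for a universal constant $c>0$,*
$$K\ \ge\ \frac{c\,D}{\mu\log(2m)}.$$
*Without the stability requirement, two updates and one probe suffice on this family.*

*Proof.* In Appendix A.4. ∎

The construction hides an opportunity for reward hacking. To imitate the expert in rare situations, the learner must raise certain rewards to a level of order $D/\mu$. At an unknown level on the way, one of them makes a harmful behavior attractive. Rollouts warn of this only within a window of width $O(\log m)$. A stable learner must land in that window, so it must advance in small steps.

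**Corollary 5.** *In the parameter range of Theorem 4, consider reward learners that use $\operatorname{poly}(H,D,1/\mu,\log|\mathcal R|)$ samples. The optimal worst-case number of updates for $\alpha$-stable, $\epsilon$-accurate IRL is*
$$\tilde\Theta\big(D/\min\{\alpha,\epsilon\}\big).$$

*Proof.* For the upper bound, run second-order IRO at accuracy $\mu$ with exact policy optimization. For the lower bound, the family has $H=O(D/\mu)$ and $\log|\mathcal R|=\log(200m)$. Hence some $m=\operatorname{poly}(D/\mu)$ exceeds the learner's sample budget, and Theorem 4 applies. ∎

## 7 Related Work

**Monotone imitation.** The closest works are TRRO [3], Trust Region IRL [4] and IM-TRPO [5]. They concern the likelihood, a distribution-matching dual and the worst-case return gap, respectively. Convergence and statistical guarantees for apprenticeship learning and IRL [7–11] control the output or average performance, and allow drops along the way. Conservative bandits [12] study the cost of staying near a baseline when rewards are observed.

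**Geometry and optimization.** Natural gradient flows of a divergence follow straight lines in suitable coordinates [13], which suggests the segment as a path. Quasi-self-concordance is due to Bach [14]. Our Taylor estimates follow its use in box-constrained and regularized Newton methods [15, 16]. Schlaginhaufen and Kamgarpour [11] computed the derivatives of the soft value and proved quasi-self-concordance for IRL. Under stochastic dynamics their general constant grows with the horizon; Lemma 8 removes this factor by allowing a small additive error. Inequality (2) is an inexact Bregman proximal inequality [17], and Lemma 11 adapts the suffix-averaging argument of Shamir and Zhang [18].

**Probabilistic tools.** Lemma 6 is Khas'minskii's lemma [19], and Lemma 7 is a total-variance bound in the spirit of [20]. Local quadratic convergence of soft policy iteration is known [21]. We prove the horizon-free form that we need.

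## 8 Conclusion

We showed that IRL can improve an unknown return monotonically, up to a slack that does not accumulate, and we determined the number of reward updates this requires. Among reward learners, stability can raise that number from two to $\tilde\Theta(D/\epsilon)$.

**Limitations.** The policy optimizer uses exact policy evaluation. Optimality refers to reward updates, not to total samples. The lower bound does not cover learners that mix an experimental policy with a fallback, or that use arbitrary rewards to force actions. Finally, the learned reward induces expert performance but need not equal the true reward.

**Future work.** First, ordinary episodes might suffice for $\tilde O(D/\epsilon)$ updates. Second, the analysis should be extended to learned critics and tested in continuous control.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Take three groups of actions, of sizes $M^3$, $M^2$ and $1$. Let $(r_1,r_2)$ equal $(0,1)$, $(1,0)$ and $(1,1)$ on them, respectively. The expert takes the last action, and $\pi_0$ is uniform. If $p_1,p_2,p_3$ are the current masses of the groups, then
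$$\nabla_\theta\ell=(p_1,p_2),\qquad p_2/p_1=e^{\theta_1-\theta_2}/M,\qquad p_3/p_1=e^{\theta_1}/M^3.$$
The Hessian of $-\ell$ is a covariance matrix of trace at most $1/2$. So every step strictly increases $\ell$.

Suppose $p_2\le p_1/2$ at all earlier iterates. Then $\theta_2\le\theta_1/2$ and $\theta_1-\theta_2\le\log(M/2)+1$. Hence $e^{\theta_1}\le2M^2$ and $p_3\le2p_1/M$. While $p_2\le p_1/2$ persists, $p_1$ is bounded below, so $\theta_1-\theta_2$ grows at least linearly. There is therefore a first iterate with $p_2>p_1/2$.

At that iterate, $1<3p_2+2/M$. The return under $r_2$ is $1-p_2$, and initially $p_2\le1/M$. ∎

### A.2 Proof of Theorem 2

We first bound the fluctuations of an episode (Lemmas 6 and 7), and then the third derivative of $f$ (Lemma 8). Write $G_x=\sum_hx(s_h,a_h)$.

**Lemma 6.** *Let $v_h\ge0$ be adapted to a filtration $(\mathcal F_h)$, with $\mathbb E[\sum_{j\ge h}v_j\mid\mathcal F_h]\le b<1$ for all $h$. Then $\mathbb E\exp(\sum_hv_h)\le1/(1-b)$.*

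*Proof.* By monotone convergence, we may assume there are finitely many terms. Put $S_h=\sum_{j\ge h}v_j$, and let $C<\infty$ be the largest essential supremum of the variables $\mathbb E[e^{S_h}\mid\mathcal F_h]$. Then
$$e^{S_h}-1=\sum_{j\ge h}(e^{S_j}-e^{S_{j+1}})\le\sum_{j\ge h}v_je^{S_j}.$$
Conditioning the $j$-th term on $\mathcal F_j$ gives $C\le1+bC$. ∎

For a normalized reward, any policy and any start, we obtain
$$\mathbb Ee^{G_r/2}\le2,\qquad\mathbb EG_r^2\le2.\tag{4}$$
The second bound follows from $G_r^2\le2\sum_hr(s_h,a_h)\sum_{j\ge h}r(s_j,a_j)$. The constant reward $1/H$ is normalized, so episode lengths have uniformly exponential tails. This justifies differentiating under expectations below.

**Lemma 7.** *Fix a stationary policy $\pi$. Let $X(s)$ and $u(s,a)$ take values in $[0,1]$, with $u\ge PX$ and $X\ge\bar u$, where $\bar u(s)=\mathbb E_{a\sim\pi}u(s,a)$. Put $v(s)=\operatorname{Var}_{a\sim\pi}u(s,a)$. Then*
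$$\mathbb E_\pi\Big[\sum_hv(s_h)\,\Big|\,s_1=s\Big]\le\min\{1,2X(s)\}.$$

*Proof.* By Jensen's inequality and the hypotheses,
$$\mathbb E[(1-X(s_{h+1}))^2\mid s_h]\ge\mathbb E_a(1-u(s_h,a))^2\ge(1-X(s_h))^2+v(s_h).$$
Telescoping bounds the expected sum by $1-(1-X(s))^2$. ∎

Taking $X=V_r^\pi$ and $u=Q_r^\pi$ gives $F^\pi(r,r)\le1$. Hence $|F^\pi|\le1$ on $\mathcal B\times\mathcal B$.

**Lemma 8.** *We have $\nabla f(w)=\rho_w$ and $\nabla^2f(w)=F_w$. For all $w$ and all $x,x'\in\mathcal B$,*
$$|\nabla^3f(w)[x,x,x']|\le\Lambda F_w(x,x)+\xi.$$

*Proof.* Expectations and values are under $\pi_w$. The function $U_w$ is smooth in $w$ by the implicit function theorem. Differentiating its defining equation shows that its derivative in direction $x$ is $V_x$. Thus $\nabla f=\rho_w$, and the log-probability of an episode has derivative $Z_x=\sum_hA_x(s_h,a_h)$.

For any fixed reward $x'$, the derivative of $J(\pi_w,x')$ in direction $x$ is therefore $\mathbb E[G_{x'}Z_x]$. A shaping reward $P\phi-\phi$ has the same return under all policies, so
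$$\mathbb E[G_{P\phi-\phi}\,Z_x]=0\quad\text{for every }\phi:\mathcal S\to\mathbb R.\tag{5}$$
Since $A_{x'}=x'+PV_{x'}-V_{x'}$, this gives $\nabla^2f[x,x']=\mathbb E[Z_xZ_{x'}]$. That equals $F_w(x,x')$ by orthogonality of martingale differences. The derivative of $A_x$ in $w$ is again a shaping reward, so (5) also gives
$$\nabla^3f[x,x,x']=\mathbb E[Z_x^2Z_{x'}].$$

Let $r\in\mathcal R$ and $\Sigma=\sum_h\operatorname{Var}_aQ_r(s_h,a)$. Since $|A_r|\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$, the usual exponential supermartingale gives $\mathbb Ee^{\pm Z_r/2-\Sigma/4}\le1$. Lemmas 6 and 7 give $\mathbb Ee^{\Sigma/4}\le4/3$. By Cauchy–Schwarz, $\mathbb Ee^{\pm Z_r/4}\le\sqrt{4/3}$. By convexity, $\mathbb Ee^{|Z_x|/4}\le3$ for all $x\in\mathcal B$.

Finally, $z^2\le35e^{|z|/8}$ and $(|z|-\Lambda)_+\le3e^{(|z|-\Lambda)/8}$. Another use of Cauchy–Schwarz yields
$$|\mathbb E[Z_x^2Z_{x'}]|\le\Lambda\,\mathbb EZ_x^2+\mathbb E[Z_x^2(|Z_{x'}|-\Lambda)_+]\le\Lambda F_w(x,x)+315e^{-\Lambda/8}.$$
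The last term is at most $\xi$. ∎

**We now prove Theorem 2.** Write $\delta=\tau x$ with $x\in\mathcal B$, and put $q=F_w(\delta,\delta)$ and $z=\rho_w+F_w\delta$.

Let $\varphi(t)=F_{w+tx}(x,x)$. Lemma 8 gives $\varphi'\le\Lambda\varphi+\xi$. Since $\tau\Lambda\le1/3$, Grönwall's inequality gives $\Lambda\varphi(t)+\xi\le2(\Lambda\varphi(0)+\xi)$ on $[0,\tau]$. Taylor's theorem and Lemma 8 then yield
$$\|\rho_{w+\delta}-z\|\le\Lambda q+\tau^2\xi,\qquad f(w+\delta)-f(w)\le\langle\delta,\rho_w\rangle+\tfrac23q+\tau^3\xi.\tag{6}$$

Define the concave function $\sigma(\delta')=\min_{y\in\mathcal T}\langle\delta',y\rangle-\kappa|\delta'|_{\mathcal B}$. By the minimax theorem and homogeneity, for every $y$,
$$\max_{|\delta'|_{\mathcal B}\le\tau}\{\sigma(\delta')-\langle\delta',y\rangle\}=\tau g(y).\tag{7}$$
The optimality condition of (Step) says that $\delta$ attains this maximum at $y=\hat z:=\hat\rho+\hat F\delta$. Accuracy gives $\|\hat z-z\|\le2\xi$, and $g$ is 1-Lipschitz. Therefore
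$$\sigma(\delta)-\langle\delta,\rho_w\rangle-q\ge\tau(g(z)-4\xi).$$
For arbitrary $y$, (7) gives $\langle\delta,y\rangle\ge\sigma(\delta)-\tau g(y)$. Combining these two inequalities with (6),
$$\ell_y(w+\delta)-\ell_y(w)\ge\tau\big(g(z)-g(y)-4\xi-\tau^2\xi\big)+q/3.\tag{8}$$

For (2), substitute $g(z)\ge g(\rho_{w+\delta})-\Lambda q-\tau^2\xi$ into (8), and use $\tau\Lambda\le1/3$ and $2\tau^2\le1$.

For (3), Cauchy–Schwarz gives $\|F_w\delta\|\le\sqrt q$. So either $g(z)\ge g(\rho_w)/2$ or $q\ge g(\rho_w)^2/4$. In both cases (8) gives (3). ∎

### A.3 Proof of Theorem 3

We control the policy optimizer (Lemma 9), the estimates (Lemma 10) and the accumulation of errors (Lemma 11). Put $\Delta(\pi,w)=\max_s\mathrm{KL}_s(\pi\|\pi_w)$.

We use Burkholder's inequality [22]. If $Y$ is the transform of a martingale $(M_n)$ by predictable multipliers in $[-1,1]$, then $\Pr(\sup_n|Y_n|\ge z)\le2\sup_n\mathbb E|M_n|/z$.

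**Lemma 9.** *Suppose $\Delta(\pi,w)\le1$, and let $\pi'$ result from one step of soft policy iteration. Then $\Delta(\pi',w)\le\Delta(\pi,w)^2$. If also $\mathrm{KL}(\pi\|\pi_w)\le b$ with $0<b\le1$, then*
$$\mathrm{KL}(\pi'\|\pi_w)\le b\qquad\text{and}\qquad\|\rho^{\pi'}-\rho_w\|\le2b\,(3+\log(1/b))^2.$$

*Proof.* Let $X(s)=\mathrm{KL}_s(\pi\|\pi_w)$ and $u=PX$. By (1) for episodes started at $s$, we have $X=U_w-U_w^\pi$. Hence $\pi'\propto\pi_we^{-u}$. Expectations below are under $\pi'$. Put
$$\psi(s)=\mathrm{KL}\big(\pi'(\cdot|s)\,\|\,\pi_w(\cdot|s)\big)=\log\mathbb E_ae^{u-\bar u}\le\operatorname{Var}_au.$$
The distribution $\pi'(\cdot|s)$ minimizes $\mathrm{KL}(p\|\pi_w(\cdot|s))+\mathbb E_pu$ over $p$. At $p=\pi(\cdot|s)$, this expression equals $X(s)$. Thus
$$X\ge\psi+\bar u.$$
Iterating gives $\mathrm{KL}_s(\pi'\|\pi_w)\le X(s)$. Applying Lemma 7 to $X/\max X$ and $u/\max X$ gives the quadratic bound; the case $X=0$ is trivial.

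Let $Y=\sum_h(u(s_h,a_h)-\bar u(s_h))$. The log-likelihood ratio of $\pi_w$ to $\pi'$ on an episode is $Y-\sum_h\psi(s_h)$. Since $1-e^z\le-z$ and $\mathbb EY=0$, the total variation distance between the two episode laws satisfies
$$\mathrm{TV}\le\mathbb E\Big(\sum_h\psi(s_h)-Y\Big)_+\le b+\tfrac12\mathbb E|Y|.$$

The sequence $X(s_1),u(s_1,a_1),X(s_2),\dots$ is a nonnegative supermartingale. Its Doob martingale part, started at $X(s_1)$, is nonnegative with mean at most $b$. The sum $Y$ keeps every second increment of this martingale. Burkholder's inequality gives $\Pr(|Y|>z)\le2b/z$, and Lemma 7 gives $\mathbb EY^2\le2b$.

Integrating the tail over $[0,b]$, $[b,1]$ and $[1,\infty)$ gives $\mathbb E|Y|\le3b+2b\log(1/b)$. So $\mathrm{TV}\le b(3+\log(1/b))$. By (4), the two returns of any normalized reward differ by at most
$$\int_0^\infty\min\{\mathrm{TV},2e^{-z/2}\}\,dz\le2\,\mathrm{TV}\log(2/b)+2b\le2b(3+\log(1/b))^2.\qquad∎$$

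It follows that every round starts with
$$\Delta(\pi,w)\le\nu.\tag{9}$$
Indeed, this holds initially. By (1), a reward update changes $\mathrm{KL}_s(\pi\|\pi_w)$ by $U_{w+\delta}(s)-U_w(s)-V^\pi_\delta(s)\le2\tau$. So the policy optimizer starts with $\Delta\le\nu+2\tau\le1/2$, and repeated squaring restores (9).

**Lemma 10.** *With the sample sizes in Theorem 3, the following holds with probability at least $1-\beta$. The estimates $\hat\rho_0,\hat\rho_E$ have error at most $\kappa$, and the estimates in the first $K+2$ rounds are $\xi$-accurate.*

*Proof.* We first compare $\pi$ with $\pi_w$. For probability vectors, $\sum(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$. By Cauchy–Schwarz, (4) and (9), the values of any normalized reward under the two policies differ by at most $\sqrt{8\nu}\le3\sqrt\nu$, from any start. Their advantages differ by at most $6\sqrt\nu$.

Any function with values in $[-1,1]$ is $H$ times a difference of two normalized rewards. Hence, for $r,r'\in\mathcal R$,
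$$\|\rho^\pi-\rho_w\|\le\xi/2,\qquad|F^\pi(r,r')-F_w(r,r')|\le12H\sqrt\nu+6H\sqrt\nu=\xi/2.$$

Estimate occupancy measures by average visit counts, using fresh samples in each round. By (4), Bernstein's inequality and a union bound over $\mathcal R$ and the rounds give the stated sample sizes. In the first-order version, $\hat F=0$ is accurate because $\tau\le\xi$ and $|F_w|\le1$.

In the second-order version, draw $M$ episodes. At each visited pair $(s,a)$, draw $M$ probes from $(s,a)$ and $M$ from $s$. Let $\hat A_x$ be the difference of their average returns under $x$. Let $\hat F(x,x')$ be the average over the $M$ episodes of $\sum_h\hat A_x\hat A_{x'}$.

This form is positive semidefinite. On $\mathcal R\times\mathcal R$, its bias is at most $4H/M$. By (4) and Minkowski's inequality, each episode's sum has $L^p$ norm $O(Hp^3)$. The Marcinkiewicz–Zygmund inequality bounds the $L^p$ deviation of the average by $O(Hp^{7/2}/\sqrt M)$. Take $p$ of order $\log(|\mathcal R|K/\beta)$. Markov's inequality and a union bound give error at most $\xi/2$ for polynomial $M$. The total number of probes is polynomial with the required probability, since episode lengths have exponential tails. ∎

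**Lemma 11.** *Let $w_0,\dots,w_k$, with $k\ge1$, be consecutive iterates of (Step) with one fixed target and $\xi$-accurate estimates. Then*
$$g(\rho_{w_k})\le g(\rho_{w_0})+5\xi(1+\log k).$$

*Proof.* Write $a_j=g(\rho_{w_j})$. For $y=\rho_{w_j}$, the function $\ell_y$ is maximized at $w_j$ by (1). Summing (2) over the updates from $w_j$ to $w_k$ therefore gives
$$\sum_{l=j+1}^k(a_l-a_j-5\xi)\le0.$$
Let $\bar a_n$ be the mean of the last $n$ values. The display says that $a_{k-n}\ge\bar a_n-5\xi$. Hence $\bar a_n\le\bar a_{n+1}+5\xi/(n+1)$. Sum this over $1\le n<k$, and use $\bar a_1=a_k$ and $\bar a_k\le a_0+5\xi$. ∎

**We now prove Theorem 3.** Work on the event of Lemma 10. Let $y_i=(1-i/I)\rho_0+(i/I)\rho_E$. Then
$$\|y_i-\hat y_i\|\le\kappa,\qquad g_i(y_i)=0,\qquad\|\hat y_{i+1}-\hat y_i\|\le2\kappa,\qquad g_{i+1}\le g_i+2\kappa.$$

*Step 1: the number of updates.* Consider the potential
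$$\Psi=(I/i)\,\ell_{y_i}(w)=\ell(w)+(I/i-1)\,\ell_{\rho_0}(w).$$
It starts at $0$. By (1), $\ell\le D$ and $\ell_{\rho_0}\le0$. So $\Psi\le D$, and increasing $i$ cannot decrease $\Psi$. By (2), an update at index $i$ changes $\Psi$ by at least $(I/i)\,\tau(g_i(\rho_{w+\delta})-5\xi)$.

Call an update *closing* if the next round increases $i$ or stops. There is at most one closing update per index. Together they decrease $\Psi$ by at most $5\tau\xi I(1+\log I)\le\tau$.

After any other update, (R1) fails, so $g_i(\rho_{w+\delta})>2\kappa-\xi$. Such an update raises $\Psi$ by at least $\tau(2\kappa-6\xi)\ge\tau\kappa$. If $k\le K+1$ updates are made, then $(k-I)\tau\kappa-\tau\le D$. Thus $k\le I(2+D/\tau)\le K$, and IRO stops after at most $K$ updates. Substituting the two choices of $\tau$ gives the stated counts.

*Step 2: distance to the target.* We show that $g_i(\rho_w)\le5\kappa$ throughout, for the current $i$ and $w$. Let $\omega=7\xi(1+\log K)$, and let $c_i$ be the value of $g_i(\rho_w)$ when the index first becomes $i$. Then $c_1\le2\kappa$. While the index remains $i$, Lemma 11 gives
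$$g_i(\rho_w)\le c_i+\omega-2\xi.$$
An advance by (R1) gives $c_{i+1}\le4\kappa+\xi$. An advance by (R2) gives $c_{i+1}\le g_i(\rho_w)+2\xi\le c_i+\omega$.

In the first-order version, (R2) is absent, so $g_i(\rho_w)\le4\kappa+\omega=5\kappa$. In the second-order version, $g_i(\rho_w)\le4\kappa+I\omega=5\kappa$.

*Step 3: position on the segment.* Consider the index $i$ at the end of line 2. If $\mathcal T_i$ is a point, then $\|\rho_w-\hat y_i\|\le6\kappa$.

Otherwise, $i<I$ and (R2) has failed. So every nearest point of $\mathcal T_i$ to $\hat\rho$ lies in $[\hat y_i,\hat y_{i+1}]$, and $\|\rho_w-\hat y_i\|\le8\kappa+2\xi$. In both cases,
$$\|\rho_w-y_i\|\le10\kappa.\tag{10}$$

*Step 4: all computed policies.* Since $\xi\le\kappa/7\le1/154$, we have $\xi\Lambda^2\le51$. Hence $\kappa/\Lambda^2\ge\xi^2/8\ge\nu$.

Let $\pi$ be the policy at the start of a round that makes an update. Apply (1) and (2) with $y=\rho^\pi$, for which $g_i(y)\le5\kappa+\xi$. This gives
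$$\mathrm{KL}(\pi\|\pi_{w+\delta})\le\nu+\tau(5\kappa+6\xi)\le b:=7\kappa/\Lambda^2.$$
As $b\ge\xi^2/2$, we have $3+\log(1/b)\le\Lambda/4$. By Lemma 9, every policy produced in line 4 has occupancy measure within $b\Lambda^2/8\le\kappa$ of $\rho_{w+\delta}$.

By (10) in the next round, these policies are within $11\kappa\le\epsilon/2$ of that round's $y_i$. The indices are nondecreasing and end at $I$. This proves (Path).

*Step 5: the likelihood.* In the second-order version, $\hat\rho_E\in\mathcal T_i$, so $g_i(\rho_E)=0$. An update is made only when (R1) fails, and then $g_i(\rho_w)\ge\kappa$. By (3), $\ell$ increases by at least
$$\min\{\tau\kappa/2,\kappa^2/12\}-\tau\kappa^2>0.\qquad∎$$

### A.4 Proof of Theorem 4

Put
$$p=100\mu\le0.1,\qquad N=100m,\qquad n=\lfloor D/(4p)\rfloor,\qquad L=3n,\qquad B=\lceil\log_2(400m)\rceil.$$

**The problems.** A problem is specified by an index $j\in\{1,\dots,N\}$, a length $W\in\{n+1,\dots,2n\}$, and a secret word $\zeta\in\{0,1\}^W$ whose first bit is 1.

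At the initial state, the agent either moves to the final state $\mathsf{out}$ or enters a random room. On entering, it reaches each of the rooms $1,\dots,N$ with probability $p/N$, and room 0 with probability $1-p$. In a room it types $L$ bits. The state records the room and the bits typed so far. The agent then moves to a final state:

- In room $x\ge1$, the all-ones string leads to final state $x$.
- In room 0, strings beginning with $\zeta$ lead to final state $j$.
- All other strings lead to final state $\bot$.

The episode ends after one step at a final state. Rewards vanish elsewhere and do not depend on the action. With $J^*=\frac12+\frac p2(1-\frac1N)$, the class consists of the following rewards for $1\le l\le N$.

| | $\mathsf{out}$ | $\bot$ | final state $l$ | final state $x\ne l$ |
|---|---|---|---|---|
| $r_l$ | $0$ | $1/2$ | $0$ | $1$ |
| $r'_l$ | $J^*$ | $1/2$ | $0$ | $1$ |

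The expert enters. In rooms 0 and $j$, it types 0 and then uniform bits. In all other rooms, it types only ones. It is optimal for both $r_j$ and $r'_j$, with return $J^*$, and for no other reward in the class. Also,
$$\mathrm{KL}(\pi_E\|\pi_0)\le(2+pL)\log2\le D.$$

The initial policy is not $\epsilon$-accurate for $r_j$, so $K\ge1$. This proves the bound when $n<B$. Assume from now on that $n\ge B\ge9$, so that $W\ge10$.

**The induced policies.** A permitted reward $w$ is constant off the final states and does not depend on the action. Within a room, $\pi_w$ therefore draws each string with probability proportional to the exponential of its final reward. Put $d_x(w)=(w(x)-w(\bot))/\log2$.

In room $x\ge1$, the policy reaches final state $x$ with probability
$$o_x=\frac{2^{d_x}}{2^{d_x}+2^L-1}.$$
Let $o(w)$ be the mean of $o_1,\dots,o_N$. In room 0, the policy reaches final state $j$ with probability $2^{d_j}/(2^{d_j}+2^W-1)$.

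Call a run *successful* if it is stable and accurate for both $r_j$ and $r'_j$. By hypothesis, this has probability at least $2/3$. After entering, $\pi_0$ earns at least $(1-2^{-W})/2$. Hence
$$J(\pi_0,r_j)>0.249,\qquad J(\pi_0,r'_j)\ge\tfrac12+\tfrac p4(1-\tfrac1N)-\tfrac14\,2^{-W}.$$

*Claim 1. A successful run has $d_j(w_k)<W+5$ for all $k$.*

Otherwise, room 0 leads to final state $j$ with probability at least $32/33$. Then $J(\pi_{w_k},r_j)\le p+1/66<0.12$, which violates stability.

*Claim 2. A successful run has $o(w_K)\ge0.46$.*

After entering, the last policy earns at most $\frac12+\frac p2o(w_K)$. If $\mu=\epsilon$, accuracy for $r_j$ gives $o(w_K)\ge1-1/N-2\epsilon/p\ge0.97$.

Suppose $\mu=\alpha$. Accuracy for $r_j$ forces the last policy to enter with probability at least $1-2\epsilon$. Its return under $r'_j$ is thus at most $\frac12+\frac p2(2\epsilon+o(w_K))$. Stability for $r_j'$ gives
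$$o(w_K)\ge\tfrac12(1-\tfrac1N)-\frac{2^{-W}}{2p}-\frac{2\alpha}p-2\epsilon\ge0.495-0.007-0.02-0.002.$$
Here we used $1/p\le4W/3$ and $W\ge10$.

**A reference run.** Draw $j$ and $W$ uniformly and independently, and then draw $\zeta$ uniformly. Independently, run the learner on a reference problem in which room 0 always leads to $\bot$, and the expert types only ones in every room $x\ge1$. Call the resulting rewards $\bar w_1,\dots,\bar w_K$. Let $k^*$ be the first $k$ with $d_j(\bar w_k)>W-B$, or $\infty$ if there is none.

*Claim 3. The real run can be coupled to choose the same rewards through update $\min\{k^*,K\}$, except with probability $0.02$.*

The demonstrations differ only if one of them visits room $j$. This has probability at most $m/N=0.01$.

Condition on $j$, $W$ and the reference history before a probe that precedes update $k^*$. The word $\zeta$ is still uniform. The probed policy has $\lambda:=2^{d_j}\le2^{W-B}$, and this includes $\pi_0$.

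Suppose the probe starts in room 0. Let $h$ be the fraction of completions of its starting prefix, including any forced action, that begin with $\zeta$. The real policy gives those completions total probability
$$\frac{\lambda h}{\lambda h+1-h}\le\max\{1,\lambda\}\,h.$$
Conditioned on avoiding them, the real and reference probes have the same law. So their total variation distance is at most $2^{W-B}h$. A fixed string begins with $\zeta$ with probability at most $2^{1-W}$. The expected distance is therefore at most $2^{1-B}$.

For a probe from the initial state, the log-odds of entering also differ, by at most
$$|\log(1+2^{-W}(\lambda-1))|\le2^{1-B}.$$
Its expected distance is thus at most $2^{2-B}$. Probes from all other states have identical laws in the two problems. Coupling the responses one at a time fails with probability at most $m2^{2-B}\le0.01$. This proves Claim 3.

**Conclusion.** Since $W$ is independent of $j$ and the reference run,
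$$\Pr\big(d_j(\bar w_k)\in(W-B,W+5)\text{ for some }k\big)\le K(B+5)/n.$$
Suppose that this event does not occur, the coupling holds, and the real run is successful. Claim 1 forces $k^*=\infty$. Hence $w_K=\bar w_K$, and $j$ belongs to the set
$$T=\{x:d_x(\bar w_K)\le2n\}.$$
Each $x\in T$ has $o_x\le2^{-n}\le0.01$, so Claim 2 forces $|T|\le0.546N$. Since $j$ is independent of $T$, the probability that $j\in T$ and $|T|\le0.546N$ is at most $0.546$. Altogether,
$$\tfrac23\le0.02+K(B+5)/n+0.546.$$
Thus $K\ge n/(10(B+5))$, which is the claimed bound.

**Without stability.** Take $w_1=C\sum_lr_l$. As $C\to\infty$, one probe from room 0 reveals $j$ with probability tending to one. Then take $w_2=Cr_j$. Soft optimality gives $J(\pi_{w_2},r_j)\ge J^*-D/C$, and $r'_j\ge r_j$. For large $C$, this learner is $\epsilon$-accurate for both rewards. ∎
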